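# The Optimal Cost of a Momentum Stiefel Step in the Vector Model, with Optimizers that Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum optimizer of Kong, Wang and Tao keeps its position on the Stiefel manifold $\mathsf{St}(n,m)$ and its momentum exactly tangent, using ten products of size $nm^2$ per iteration. We determine how far this number can be lowered in the *vector model*. There, columns are treated as vectors, only the multiplications in scalings and inner products are counted, and work on $m\times m$ matrices is free.

For $n\ge3m$, every first-order one-step integrator that preserves the same constraints on the same variables needs at least $3nm^2$ multiplications. We construct one that uses $3nm^2+O(nm)$. The optimal number of inner products is exactly $m(3m+1)/2-\lfloor m^2/4\rfloor$, which for $m\ge2$ is fewer than the number of constraints being enforced. With full-width matrix products only, the optimal constant for large $m$ is $7/2$. If a method may store up to $n-m$ vectors but must respond to each new gradient, the constant is at least $2$. For $n\ge10m$ it can be amortized arbitrarily close to $2$, at the price of a larger error constant.

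## 1 Introduction

Orthogonality constraints appear in eigenvalue problems, optimal transport and attention layers. With $\mathsf{St}(n,m):=\{X\in\mathbb R^{n\times m}:X^\top X=I\}$, the task is

$$\min_{X\in\mathsf{St}(n,m)}f(X)\tag{1}$$

given a gradient oracle. When $n\gg m$, the overhead of a method for (1) is dominated by *tall products*, namely $A^\top B$ and $AM$ with $A,B$ of size $n\times m$ and $M$ of size $m\times m$.

Kong, Wang and Tao [1] discretized a damped mechanical system so that the constraints on both position and momentum hold exactly. One of their main points is efficiency. Their Appendix C counts 10 tall products per iteration, against about 10 for the momentumless method of [2] and 57 for the projected method of [3]. This leaves open what such a step has to cost.

Our strategy is to view each constraint as a linear equation on the Gram matrix of the inputs. The equations that the output must satisfy overlap with those that the input already satisfies. We bound this overlap, and then build an integrator that reaches the bound. In the vector model, with cost measured in tall products, this gives the following.

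1) For $n\ge3m$, a structure-preserving first-order one-step integrator costs at least $3$. No continuity of its coefficients is assumed (Thm. 1).

2) The constant $3$ is attained by applying the gradient to half of the columns before they move and to the other half afterwards (Thm. 2).

3) An explicit method with four full-width products and no inner iteration costs $7/2$. This is optimal among full-width methods for large $m$ and $n\ge3m$ (Thm. 3).

4) With extra memory and stochastic gradients, the infimum of the amortized cost is $2$ when $n\ge10m$ (Thm. 4).

### 1.1 More on related work

**Stiefel optimizers.** *Exactly feasible.* The closest work is [1], whose dynamics and notion of structure preservation we adopt. Jiang and Dai [4] wrote the Cayley update with a single right multiplication, and Algo. 2 uses their formula. Enforcing position and velocity constraints by two corrections goes back to RATTLE [5].

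*Relaxed.* Other methods lower the cost by giving up a constraint. Landing methods [6, 7] leave the manifold, and [8] keeps its moment estimates in the ambient space. We know of no earlier lower bound on the leading constant of a momentum Stiefel step.

**Operation counts.** Our model resembles the one in which Gaussian elimination was proved optimal [9]. Some restriction of this kind is needed, since fast matrix multiplication [10] lowers the exponent of $m$.

We use three classical ideas. Counting parameters is due to Motzkin and Belaga (see [11]). Holding the answers to adaptive linear queries fixed is standard in information-based complexity [12]. Sharing multiplications between a matrix and its transpose is a form of Pan's aggregation [13]; see also [14].

## 2 Derivation of the Bounds and the Optimizers

**Notation.** We write $G=\partial f/\partial X$, $P=X^\top G$ and $S=V^\top V$. The spectral norm is $\|\cdot\|$, and $\operatorname{sym}$ and $\operatorname{skew}$ denote symmetric and skew-symmetric parts. Constants in operation counts are absolute. Constants in $O(h^j)$ may depend on the dimensions, the parameters of the dynamics, and bounds on the state and on the first two derivatives of $f$.

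### 2.1 The dynamics and the cost of a step

The optimizer in [1] stores the momentum as $XY+V$, with state space

$$\mathcal P=\{(X,Y,V):X^\top X=I,\ \ Y+Y^\top=0,\ \ X^\top V=0\}.$$

It discretizes

$$\begin{aligned}\dot X&=XY+V,\qquad \dot Y=-\gamma Y-\beta(P-P^\top),\\ \dot V&=-\gamma V+cVY-XS-(I-XX^\top)G.\end{aligned}\tag{2}$$

For metric parameter $a<1$, it takes $b=a/(a-1)$, $\beta=(1-b)/2$ and $c=(3a-2)/2$. Our theorems hold for all real $\gamma,\beta,c$.

**Definition 1.** A *one-step integrator* maps $(X,Y,V)\in\mathcal P$ and a small step size $h>0$ to $(X',Y',V')$. It is *structure preserving* if the output lies in $\mathcal P$. It is *first order* if the output equals $(X,Y,V)+h(\dot X,\dot Y,\dot V)+O(h^2)$.

**Definition 2.** A *vector program* starts with the columns of $X,V$ as vectors, and with $h$ and the entries of $Y$ as numbers. It may

- add or subtract vectors, and query the gradient oracle at a matrix of its vectors;
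- multiply a vector by a number (a *scaling*);
- take the *inner product* of two vectors;
- do any computation on numbers, and branch on the result.

The number of instructions involving vectors must be bounded independently of $h$ and of the input. The *cost* is the number of scalings and inner products.

Each counted instruction takes $n$ multiplications, so a tall product costs $m^2$. The momentum SGD method of [1] is a vector program, as are Gram–Schmidt and the usual polar and Cayley retractions. Methods that split rows or act on individual entries, such as Strassen's algorithm, Householder QR and Adam, are outside the model.

### 2.2 A lower bound via overlapping constraints

The output must satisfy $m(3m+1)/2$ scalar equations involving tall matrices. Some of them may follow from the equations satisfied by the input. To count these, let $U$ be a vector space, and for subspaces $E,F$ let $EF\subset\operatorname{Sym}^2U$ be the span of the products $ef$.

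**Lemma 1 (Overlap).** Let $E\subset F$ and $E'\subset F'$ be subspaces of $U$ with $\dim E=\dim E'=m$ and $\dim F=\dim F'=2m$. Suppose that $\dim(F\cap F')=m$ and $E\cap E'=0$. Then

$$\dim E'F'=\frac{m(3m+1)}2,\qquad \dim(EF\cap E'F')\le\Big\lfloor\frac{m^2}4\Big\rfloor .$$

In the application, $E,F$ are spanned by $X$ and $[X,V]$, and $E',F'$ by the corresponding outputs. Define

$$r_m=\frac{m(3m+1)}2-\Big\lfloor\frac{m^2}4\Big\rfloor,\qquad s_m=2m^2-\Big\lfloor\frac{m^2}4\Big\rfloor .$$

**Theorem 1 (Lower bound).** Let $n\ge3m$, and let a vector program be a structure-preserving first-order one-step integrator of (2). For every sufficiently small $h$, there are a state and a linear objective on which it uses at least $r_m$ inner products and at least $s_m$ scalings. In particular, its cost is at least $3m^2$.

*Proofs are in Apdx. B.*

### 2.3 An optimal discretization via staggered columns

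Lemma 1 also indicates how to save work. Suppose that a new position column lies in the span of $[X,V]$, and that a new momentum column is built from new and old positions only. Then their inner product is already known. Giving each role to half of the columns produces $\lfloor m^2/4\rfloor$ such pairs.

**Preparation.** Put $k=\lfloor m/2\rfloor$, $\ell=m-k$ and $\alpha=1+c$. Split $X,V,G$ into blocks of $k$ and $\ell$ columns, and split $Y,P$ accordingly. For a tall matrix $B$, let $\operatorname{chol}(B)$ be the upper triangular $R$ with positive diagonal and $R^\top R=B^\top B$.

> **Algorithm 1: Staggered momentum step**
>
> **Step I: move the first block without the gradient.**
> 1. $A=X_1+h(X_2+\alpha hV_2)Y_{21}$ and $N=X_2+hX_1Y_{12}$.
> 2. $B_1=A+hV_1+h(A+\alpha hV_1)Y_{11}$.
> 3. $R_1=\operatorname{chol}(B_1)$ and $X_1'=B_1R_1^{-1}$.
>
> **Step II: move the second block with the gradient.**
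>
> 4. $\tilde B_2=X_2+hV_2+h(X_2+\alpha hV_2)Y_{22}-h^2(\gamma V_2+G_2)$.
> 5. $Z=(1-c)X_1+cX_1'$, $\ L=(X_1'^\top Z)^{-1}X_1'^\top\tilde B_2$, and $B_2=\tilde B_2-ZL$.
> 6. $R_2=\operatorname{chol}(B_2)$ and $X_2'=B_2R_2^{-1}$.
>
> **Step III: recover the momentum.**
>
> 7. $V_2'=\big(X_2'(X_2'^\top N)-N\big)/h$.
> 8. $W=-X_1/h-h(\gamma V_1+G_1)$ and $V_1'=W-X'(X'^\top W)$.
> 9. $Y'=(1-\gamma h)Y-\beta h\Delta$, with $\Delta$ obtained from the inner products above by (6) in Apdx. C.

The saving occurs in line 7. There $V_2'$ is never orthogonalized against $X_1'$, because $X_1'^\top N=0$ holds identically.

**Theorem 2.** For all $n\ge m$, Algo. 1 is a structure-preserving first-order integrator of (2). It can be executed with exactly $r_m$ inner products and at most $s_m+O(m)$ scalings.

*Proof is in Apdx. C.*

### 2.4 A version with full-width products

Call a program *full-width* if, apart from $O(m)$ scalings and inner products, all counted work consists of the following calls on $n\times m$ matrices. The calls $A^\top B$ and $AM$ have weight $1$. The calls $A^\top A$ and $AM$ with $M$ triangular have weight $1/2$.

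> **Algorithm 2: Four-product momentum step** (with $\mu=1-\gamma h$)
> 1. $S=V^\top V$ and $J=I-\frac h2Y+\frac{h^2}4S$.
> 2. $X'=(2X+hV)J^{-1}-X$.
> 3. $G'=\frac{\partial f}{\partial X}(X')$ and $P'=X'^\top G'$.
> 4. $W=\mu\big((1+2c)V+\frac{2c}hX\big)-hG'$.
> 5. $D=\mu\big((1+2c)hJ^{-\top}S+\frac{2c}h(2J^{-\top}-I)\big)-hP'$.
> 6. $V'=W-X'D$ and $Y'=\mu Y-\beta h(P'-P'^\top)$.

**Theorem 3.** Algo. 2 is defined and structure preserving for every $h>0$. It is first order, and it makes four calls of total weight $7/2$. For $n\ge3m$ and all large $m$, every full-width structure-preserving first-order one-step integrator of (2) needs at least four calls and total weight at least $7/2$.

*Proof is in Apdx. D.*

### 2.5 A version with memory

Now allow a program to carry any vectors and numbers from earlier iterations. As in SGD, each iteration receives a new bounded gradient $G$, which need not be close to the previous one. First-order accuracy is required with respect to that $G$.

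**Theorem 4.**

1. Suppose that a first-order method holds at most $n-m$ vectors, including the columns of $X,V$, when $G$ arrives. For small $h$, whatever it has stored, some $G$ forces at least $m^2$ inner products and $m^2$ scalings in that iteration.
2. Let $n\ge3m$, and fix an integer $K\ge1$. For $Kh\le1$, there is a structure-preserving method with local error $O(Kh^2)$ that carries at most $9m$ vectors between iterations. Its average cost over $K$ iterations is $(2+O(1/K))m^2+O(m)$.

*Proof is in Apdx. E.*

The method in part 2 moves $X$ along a planar circle that lies exactly on $\mathsf{St}(n,m)$ and has the prescribed initial velocity. Once the circle is built, each new position costs only $O(m)$ scalings.

## 3 Consequences

### 3.1 Is momentum free?

It is observed in [1] that momentum adds almost nothing to the cost of the method in [2]. We can now compare optimal costs. The gradient flow of the metric with parameter $a$ is

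$$\dot X=-G+X(\operatorname{sym}P+b\operatorname{skew}P).$$

**Proposition 1.** Let $a\ne0$ and $n\ge2m$. The optimal cost of an exactly feasible first-order vector program for one step of this flow is $2m^2+O(m)$.

*Proof is in Apdx. E.*

Take the canonical metric $a=1/2$, the default in [1]. Momentum in the variables $(X,Y,V)$ then raises the optimal one-step cost by a factor tending to $3/2$ as $m$ grows. The extra cost can be amortized away with memory.

For the attention heads in [1], where $n=384$ and $m=32$, ten tall products amount to $10240$ vector instructions. The lower bound is $1296+1792=3088$.

### 3.2 Scope

These are operation counts in exact arithmetic, and we report no timings. Algo. 1 saves some multiplications by using extra additions, so Algo. 2 is the natural choice on current hardware. We have not analyzed rounding errors, which the polar step of [1] is designed to correct.

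Theorem 1 concerns the variables $(X,Y,V)$ used in [1]. Storing $Q=XY+V$ instead imposes fewer constraints, and we do not determine that optimum. For $a\ne0$, the lower bound $2m^2$ still applies to it (Apdx. E).

## A A quick summary of the optimal costs

Entries are leading coefficients of $m^2$ in the vector model, under the hypotheses of the cited result. The count in [1] is 10.

| Class of methods | Inner products | Scalings | Total |
|---|---|---|---|
| One step, full-width (Thm. 3) | 3/2 | 2 | 7/2 |
| One step (Thms. 1, 2) | 5/4 | 7/4 | 3 |
| With memory, amortized infimum (Thm. 4) | 1 | 1 | 2 |
| No momentum, $a\ne0$ (Prop. 1) | 1 | 1 | 2 |

## B Proof of Theorem 1

*Proof of Lemma 1.* The space $EF$ is the kernel of $\operatorname{Sym}^2F\to\operatorname{Sym}^2(F/E)$. Its dimension is therefore $m(2m+1)-m(m+1)/2=m(3m+1)/2$, and the same holds for $E'F'$.

Let $H=F\cap F'$. A basis adapted to $F$ and $F'$ shows that $\operatorname{Sym}^2F\cap\operatorname{Sym}^2F'=\operatorname{Sym}^2H$. Since $H/(E\cap H)$ embeds in $F/E$, we have $EF\cap\operatorname{Sym}^2H=(E\cap H)H$, and likewise for $E'$. Hence

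$$EF\cap E'F'=(E\cap H)H\ \cap\ (E'\cap H)H .$$

As $E\cap E'=0$, some basis of $H$ contains disjoint bases of $E\cap H$ and $E'\cap H$. Both spaces on the right are spanned by monomials in this basis. Their common monomials have one factor from each of the two smaller bases. There are $\dim(E\cap H)\dim(E'\cap H)\le\lfloor m^2/4\rfloor$ of them, because the two dimensions sum to at most $m$. ∎

We use two standard facts about semialgebraic sets [15]. First, the image under a semialgebraic map is semialgebraic and has no larger dimension. Second, a semialgebraic set that projects to a set of dimension at most $p$, with fibers of dimension at most $q$, has dimension at most $p+q$.

**Lemma 2.** Let $(\Sigma_t)$ be a semialgebraic family of subsets of $\mathbb R^d$, each of dimension less than $d$. Let $\mathcal B\subset\mathbb R^d$ be nonempty and open. There is $\delta>0$ such that no $\Sigma_t$ comes within $\delta$ of every point of $\mathcal B$.

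*Proof.* Describe the family by sign conditions on finitely many polynomials $\varphi_i(t,x)$. Let $\psi_t$ be the product of those $\varphi_i(t,\cdot)$ that are not identically zero. It vanishes on $\Sigma_t$, since otherwise $\Sigma_t$ would contain an open set.

The degrees of the $\psi_t$ are bounded. Normalize their coefficient vectors to have length one. If no $\delta$ works, a convergent subsequence gives a nonzero polynomial that vanishes on $\mathcal B$, which is impossible. ∎

*Proof of Theorem 1.*

**Step 1: the inputs.** Take $f(X)=\operatorname{Tr}(G^\top X)$, so that every oracle call returns $G$. Let $\Gamma$ be the Gram matrix of $[X,V,G]$. It lies in the affine space $\mathcal A$ of symmetric $3m\times3m$ matrices whose $XX$ block is $I$ and whose $XV$ block is $0$. Put $d=\dim\mathcal A$.

We restrict to $\|Y\|<1$ and to

$$\Gamma\in\mathcal G:=\{\Gamma\in\mathcal A:\|\Gamma-I\|<1/2\}.$$

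Every such $\Gamma$ occurs, because $n\ge3m$.

Each vector held by the program is a linear combination of the $3m$ input columns. Its coefficients are polynomials in the numbers used in scalings so far. These polynomials depend only on the *wiring*, meaning the list of vector instructions and their operands. There are finitely many wirings.

Write $[X',V']=[X,V,G]\,C$. The singular values of $[X,V,G]$ exceed $1/\sqrt2$, so first-order accuracy gives

$$C=\begin{pmatrix}I+hY&h(P-S)\\ hI&I+h(cY-\gamma I)\\ 0&-hI\end{pmatrix}+O(h^2).\tag{3}$$

Call $C$ *admissible* if it has rank $2m$ and its blocks $C_{21}$ and $C_{32}$ are invertible. By (3), this holds for small $h$.

**Step 2: counting independent constraints.** Let $U=\mathbb R^{3m}$. Let $E$ and $F$ be spanned by the first $m$ and the first $2m$ coordinate vectors. Let $E'$ and $F'$ be spanned by the first $m$ and by all $2m$ columns of an admissible $C$.

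Invertibility of $C_{21}$ gives $E\cap E'=0$. Invertibility of $C_{32}$ gives $\dim(F\cap F')=m$. So Lemma 1 applies.

View $\Gamma$ as a linear functional on $\operatorname{Sym}^2U$. Membership in $\mathcal A$ prescribes it on $EF$. The conditions $X'^\top X'=I$ and $X'^\top V'=0$ prescribe it on $E'F'$. Thus

$$\mathcal A_C:=\{\Gamma\in\mathcal A:\ C\text{ yields outputs satisfying these conditions}\}$$

is either empty or an affine subspace of $\mathcal A$ of codimension at least $r_m$.

**Step 3: inner products.** Fix $h$, $Y$ and any $\Gamma\in\mathcal G$, and suppose that the run uses $q$ inner products. Each is a linear functional of $\Gamma$, determined by the earlier answers.

By induction, any $\tilde\Gamma\in\mathcal G$ on which these $q$ functionals take the same values produces the same run, and hence the same $C$. Structure preservation forces $\tilde\Gamma\in\mathcal A_C$. These $\tilde\Gamma$ form a nonempty open subset of an affine subspace of codimension at most $q$. Therefore $q\ge r_m$ on every one of our inputs.

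**Step 4: scalings.** Suppose that, for arbitrarily small $h$, all our inputs use at most $p$ scalings. Let $\mathcal C$ be the set of admissible matrices obtainable from a wiring with at most $p$ scalings, using arbitrary multipliers. It lies in a finite union of polynomial images of $\mathbb R^p$, and is semialgebraic of dimension at most $p$.

By Step 2, the set $\{(C,\Gamma):C\in\mathcal C,\ \Gamma\in\mathcal A_C\}$ has dimension at most $p+d-r_m$. The same bound holds for its image

$$\Sigma_h=\{(\Gamma,\ h^{-1}\operatorname{skew}C_{11}):C\in\mathcal C,\ \Gamma\in\mathcal A_C\}.$$

By (3), $\Sigma_h$ comes within $O(h)$ of every pair $(\Gamma,Y)$ with $\Gamma\in\mathcal G$ and $\|Y\|<1$. These pairs form an open set of dimension $d+m(m-1)/2$. Lemma 2 therefore forces

$$p\ge r_m+\frac{m(m-1)}2=s_m .$$

Step 3 applies to the input that needs these scalings, and $r_m+s_m\ge3m^2$. ∎

## C Proof of Theorem 2

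Both one-step constructions use the following observation. Suppose that $X'^\top X'=I$ and $X'=X+h(XY+V)+O(h^2)$, and put $\Pi=I-X'X'^\top$. Then $\Pi=I-XX^\top+O(h)$ and $\Pi V=V-hXS+O(h^2)$. Hence

$$\Pi\big[V+h(cVY-\gamma V-G)\big]=V+h\dot V+O(h^2).\tag{4}$$

This remains true if any columns of $G$ are replaced by those of $g:=(I-XX^\top)G$.

**Structure preservation.** Lines 1 and 2 give

$$X^\top B_1=\begin{pmatrix}I\\hY_{21}\end{pmatrix}(I+hY_{11}),\qquad N=X\begin{pmatrix}hY_{12}\\I\end{pmatrix}.\tag{5}$$

Since $Y_{12}^\top=-Y_{21}$, we get $N^\top B_1=0$, and so $X_1'^\top N=0$.

Line 5 gives $X_1'^\top B_2=0$, so $X'^\top X'=I$. Lines 7 and 8 then read $V_2'=-\Pi N/h$ and $V_1'=\Pi W$, which gives $X'^\top V'=0$. The matrix $\Delta$ defined below is skew-symmetric, so $Y'$ is as well.

**Accuracy of $X'$.** We have $B_1=X_1+h(XY+V)_1+O(h^2)$, so $R_1=I+O(h^2)$. Next,

$$X_1'^\top Z=I+O(h),\qquad X_1'^\top\tilde B_2=-hY_{12}+O(h^2).$$

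Thus $L=-hY_{12}+O(h^2)$, $B_2=X_2+h(XY+V)_2+O(h^2)$ and $R_2=I+O(h^2)$. All inverses exist for small $h$, and $X'$ is first order.

**Accuracy of $V'$.** Write $B=[B_1,B_2]=XM+h\Theta$ with $X^\top\Theta=0$. Then $M=I+hY+O(h^2)$. Using $(I-XX^\top)Z=chV_1+O(h^2)$, we find

$$\begin{aligned}\Theta_1&=V_1+\alpha h(VY)_1+O(h^2),\\ \Theta_2&=V_2+\alpha hV_2Y_{22}+chV_1Y_{12}-h(\gamma V_2+g_2)+O(h^2).\end{aligned}$$

Since $\Pi B=0$,

$$-\Pi X/h=\Pi\Theta M^{-1}=\Pi(\Theta-hVY)+O(h^2).$$

The first block and $\alpha-1=c$ give

$$V_1'=\Pi\big[V_1+h(c(VY)_1-\gamma V_1-G_1)\big]+O(h^2).$$

For the second block, $V_2'=-\Pi X_2/h-\Pi X_1Y_{12}$ and $-\Pi X_1=h\Pi V_1+O(h^2)$. Therefore

$$V_2'=\Pi\big[V_2+h(c(VY)_2-\gamma V_2-g_2)\big]+O(h^2).$$

By (4), $V'$ is first order.

**Accuracy of $Y'$.** By (5), the matrices $X^\top B_1$, $X^\top X_1'$, $X^\top Z$, $X_1'^\top Z$ and $N^\top Z$ are known from $Y$ and $R_1$, with no further inner products. Lines 7 and 8 supply $N^\top B_2=(X_2'^\top N)^\top R_2$ and

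$$D_i:=-hR_i^\top X_i'^\top W=B_i^\top X_1+h^2B_i^\top(\gamma V_1+G_1),\qquad i=1,2.$$

Directly from line 4,

$$X_1^\top\tilde B_2=-h^2P_{12},\qquad N^\top\tilde B_2=I+hY_{22}-h^2N^\top G_2 .$$

Also $B^\top V_1=O(h)$. Consequently the following three matrices are computable and satisfy

$$\begin{aligned}\hat P_1&:=h^{-2}(D_1-B_1^\top X_1)=P_{11}+O(h),\\ \hat P_2&:=h^{-2}(I+hY_{22}-N^\top ZL-N^\top B_2)=P_{22}+O(h),\\ \hat\Delta&:=h^{-2}(D_2+L^\top Z^\top X_1)=P_{21}-P_{12}^\top+O(h).\end{aligned}$$

We set

$$\Delta=\begin{pmatrix}\hat P_1-\hat P_1^\top&-\hat\Delta^\top\\ \hat\Delta&\hat P_2-\hat P_2^\top\end{pmatrix}=P-P^\top+O(h).\tag{6}$$

So $Y'$ is first order.

**Cost.** The inner products computed are the distinct entries of $B_1^\top B_1$, $X_1'^\top\tilde B_2$, $B_2^\top B_2$, $X_2'^\top N$ and $X'^\top W$. Their number is

$$\frac{k(k+1)}2+k\ell+\frac{\ell(\ell+1)}2+\ell^2+mk=\frac{m(3m+1)}2-k\ell=r_m .$$

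The five matching right multiplications, in lines 3 and 5–8, use $r_m$ scalings. It remains to apply the blocks of $Y$.

Given vectors $p_i,q_j$ and a $k\times\ell$ matrix $M$, form $t_{ij}=M_{ij}(p_i+q_j)$. Then

$$\sum_iM_{ij}p_i=\sum_it_{ij}-\Big(\sum_iM_{ij}\Big)q_j,\qquad \sum_jM_{ij}q_j=\sum_jt_{ij}-\Big(\sum_jM_{ij}\Big)p_i .$$

Since $Y_{21}=-Y_{12}^\top$, this yields both products in line 1 with $k\ell+m$ scalings.

For a skew-symmetric block, use the first identity with $p_i=q_i$, and note that $t_{ji}=-t_{ij}$. The products with $Y_{11}$ and $Y_{22}$ then take $k(k+1)/2$ and $\ell(\ell+1)/2$ scalings.

Multiplications of whole blocks by constants such as $h$ add $O(m)$. The total is $r_m+m^2/2+O(m)=s_m+O(m)$. ∎

## D Proof of Theorem 3

**Structure preservation.** We have $J+J^\top=2I+h^2S/2\succ0$, so $J$ is invertible. Moreover

$$X'J=X(2I-J)+hV,\qquad (2I-J)^\top(2I-J)+h^2S=J^\top J .$$

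Hence $X'^\top X'=I$. Also $X'^\top X=2J^{-\top}-I$ and $X'^\top V=hJ^{-\top}S$, so $D=X'^\top W$. Thus $V'=\Pi W$, and the output lies in $\mathcal P$.

**Accuracy.** Expanding $J^{-1}$ gives $X'=X+h(XY+V)+O(h^2)$. Therefore $G'=G+O(h)$, and $Y'$ is first order.

Applying $\Pi$ to the formula for $X'J$ gives $\Pi X(2I-J)=-h\Pi V$. Hence

$$\Pi(V+X/h)=\tfrac h2\,\Pi VY+O(h^2).$$

Since $W=\mu\big(V+2c(V+X/h)\big)-hG'$, equation (4) shows that $V'$ is first order.

**Cost.** The four calls are $V^\top V$, $(2X+hV)J^{-1}$, $X'^\top G'$ and $X'D$. Their total weight is $7/2$.

**Optimality.** Inner-product calls of total weight at most $1$ supply at most $m^2+O(m)$ inner products. Right multiplications of total weight at most $3/2$ supply at most $3m^2/2+O(m)$ scalings. For large $m$, these numbers are below $r_m$ and $s_m$ respectively.

Weights are multiples of $1/2$. By Theorem 1, the two kinds of calls therefore have total weights at least $3/2$ and $2$. Each kind needs at least two calls. ∎

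## E Proofs of Theorem 4 and Proposition 1

**Lemma 3.** Let $\mathcal L$ be an invertible linear map on $m\times m$ matrices. Suppose that a vector program holds at most $n-m$ vectors, including the columns of $X$, and any numbers, all fixed before $G$ arrives. Suppose that for all $\|G\|\le1$ it returns

$$T=T_0-h\big(G-X\mathcal L(X^\top G)\big)+O(h^2),$$

where $T_0$ is independent of $G$ and has columns in the span of the stored vectors. Then, for small $h$, some $G$ requires at least $m^2$ inner products and at least $m^2$ scalings.

*Proof.* Choose $G_0\in\mathsf{St}(n,m)$ orthogonal to all stored vectors. For $\|P\|<1/2$, put

$$G=XP+G_0(I-P^\top P)^{1/2}.$$

Then $X^\top G=P$ and $G^\top G=I$. Every inner product the program can ask for is therefore an affine function of $P$.

Write $T=M+GB$, where $M$ collects the contributions of the stored vectors. Multiplying the hypothesis by $G_0^\top$ gives $B=-hI+O(h^2)$. Multiplying it by $X^\top$ then gives

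$$\mathcal L(P)=h^{-1}X^\top(M-T_0)+O(h).\tag{7}$$

Suppose that a run with $\|P\|<1/4$ uses fewer than $m^2$ inner products. Some change of $P$ of norm $1/4$ leaves all their values unchanged, and hence leaves $M$ unchanged. For small $h$ this contradicts (7).

Now suppose that all runs with $\|P\|<1/4$ use fewer than $m^2$ scalings. Then $h^{-1}X^\top(M-T_0)$ lies in a finite union of polynomial images of $\mathbb R^{m^2-1}$. These sets form a semialgebraic family, with parameters $h$, $X^\top T_0$ and the inner products of $X$ with the stored vectors. By (7), they come within $O(h)$ of every point of the open set $\mathcal L(\{\|P\|<1/4\})$. This contradicts Lemma 2 for small $h$. ∎

*Proof of Theorem 4, part 1.* Apply Lemma 3 to $T=V'$, with $\mathcal L$ the identity and $T_0=V+h(cVY-\gamma V-XS)$. ∎

If $Q=XY+V$ is stored instead, the gradient enters $\dot Q$ through $\mathcal L(P)=\operatorname{sym}P+b\operatorname{skew}P$. This map is invertible when $a\ne0$, so the same bound holds.

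*Proof of Theorem 4, part 2.*

**The circle.** At the start of a block of $K$ iterations, let the state be $(X_0,Y_0,V_0)$. Put $Q=X_0Y_0+V_0$. The skew-symmetric matrix

$$\Omega=X_0Y_0X_0^\top+V_0X_0^\top-X_0V_0^\top$$

satisfies $\Omega X_0=Q$ and $\|\Omega\|\le\omega:=1+\|Y_0\|+2\|V_0\|$. It is never formed, since

$$A_0:=\Omega Q=X_0Y_0^2+V_0Y_0-X_0V_0^\top V_0 .$$

Keep $3m$ fixed orthonormal vectors in memory. Their span contains a frame $N\in\mathsf{St}(n,m)$ orthogonal to $X_0$ and $V_0$. Since $A_0^\top A_0\preceq\omega^2Q^\top Q$, we may define

$$A=A_0+N\big(\omega^2Q^\top Q-A_0^\top A_0\big)^{1/2}.$$

Computing $Q$, $V_0Y_0$, $N$ and $A$ costs $O(m^2)$. By construction,

$$X_0^\top A=-Q^\top Q,\qquad A^\top A=\omega^2Q^\top Q,\qquad \operatorname{sym}(Q^\top A)=\operatorname{sym}(X_0^\top Q)=0 .$$

Let $\sigma(t)=\sin(\omega t)/\omega$, $\kappa(t)=(1-\cos\omega t)/\omega^2$ and $X(t)=X_0+\sigma Q+\kappa A$. Then

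$$X(t)^\top X(t)=I+(\sigma^2-2\kappa+\omega^2\kappa^2)\,Q^\top Q=I .$$

**The iteration.** For $j=0,\dots,K-1$, with new gradient $G_j$, set

$$\begin{aligned}X_{j+1}&=X((j+1)h),&W&=(1-\gamma h)V_j+h(cV_0Y_0-G_j),\\ D&=X_{j+1}^\top W,&V_{j+1}&=W-X_{j+1}D,\\ Y_{j+1}&=(1-\gamma h)Y_j+\beta(D-D^\top).\end{aligned}$$

This preserves $\mathcal P$ and costs $2m^2+O(m)$ per iteration. The vectors carried are the $3m$ fixed ones and the columns of $X_0,Q,A,V_0Y_0,X_j,V_j$, which makes $9m$ in all.

**Accuracy.** The curve has bounded second derivative, so $X_{j+1}-X_j=hQ+O(Kh^2)$. Since $X_j^\top V_j=0$, we get $\|D\|=O(h)(1+\|V_j\|)$.

The discrete Gronwall inequality and $Kh\le1$ now show that the state remains within $O(Kh)$ of its initial value. Therefore

$$X_{j+1}-X_j=h(X_jY_j+V_j)+O(Kh^2),\qquad V_0Y_0=V_jY_j+O(Kh),$$

and consequently

$$D=h(V_j^\top V_j-X_j^\top G_j)+O(Kh^2).$$

Substituting into the updates of $V_j$ and $Y_j$ gives the Euler step of (2), up to $O(Kh^2)$. ∎

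*Proof of Proposition 1.* The lower bound is Lemma 3 with $T_0=X$ and $\mathcal L(P)=\operatorname{sym}P+b\operatorname{skew}P$.

For the upper bound, put $B=X-hG$ and compute the single product

$$(B+X)^\top(B-X)=(B^\top B-I)-2h\operatorname{skew}P .$$

Its symmetric part gives $B^\top B$, and its skew-symmetric part gives $\operatorname{skew}P$. One right multiplication then yields

$$X'=B\Big[(B^\top B)^{-1/2}\operatorname{expm}(hb\operatorname{skew}P)\Big].$$

For small $h$ this lies on $\mathsf{St}(n,m)$. Since $(B^\top B)^{-1/2}=I+h\operatorname{sym}P+O(h^2)$, it equals

$$X-hG+hX(\operatorname{sym}P+b\operatorname{skew}P)+O(h^2).\qquad∎$$
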